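\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{microtype}
\usepackage[dvipsnames]{xcolor}
\usepackage[colorlinks=true,allcolors=NavyBlue]{hyperref}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cov}{cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\loss}{\mathcal{E}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Rgp}{R_{\mathrm{GP}}}
\newcommand{\Rmat}{R_{\mathrm{mat}}}
\newcommand{\Rbnn}{R_{\mathrm{BNN}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Output dimension bounds the benefit of scale-averaging in linear Bayesian neural networks with aligned test data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The mean predictor of a deep linear Bayesian neural network is an average of Gaussian process predictors over a data-dependent matrix scale. We determine how general this average is and how much it can help. For hidden widths at least the output dimension $m$ and any finite, nonzero temperature, we show that every distribution of scales is a weak limit of scale posteriors. We then consider a linear teacher with Gaussian label noise, and test inputs whose second moment commutes with that of the training inputs. At every sample size, the mean squared error of the best fixed-scale Gaussian process is at most $31m$ times that of the network. Up to an explicit additive remainder, the sharp factor is $m+1$, and it falls to $m$ if the likelihood does not overestimate the noise. Without the commutation assumption, the gain is unbounded.
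\end{abstract}

\begin{IEEEkeywords}
Bayesian inference, neural networks, generalization, lower bounds
\end{IEEEkeywords}

\section{Introduction}

An infinitely wide Bayesian neural network predicts as a Gaussian process (GP) does \cite{neal}, so it is natural to ask what a finite network can gain over a GP. Deep linear Bayesian neural networks ($\ell$BNNs) are a tractable setting for this question \cite{li,zvp,zvtp,hanin,bassetti}. Zavatone-Veth and Pehlevan \cite{zvp} showed that an $\ell$BNN with $m$ outputs averages GP predictors over an $m\times m$ scale matrix, whose distribution $\rho$ depends on the data. In the limits they solved, $\rho$ is a generalized inverse Gaussian or is approximated by a point mass. This leaves open whether $\rho$ has any special structure in general. They also asked when such adaptive mixing generalizes better than a GP of fixed scale. The closest answer we know concerns a different model: under monotonicity assumptions, a fixed convex combination of nested single-output least-squares fits can at best halve the risk of the best fit \cite{xu}.

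This paper addresses both questions, with three results:
\begin{enumerate}
\item We show that the mixture representation of \cite{zvp} cannot be narrowed to a smaller closed family of mixing measures. For any fixed hidden widths at least $m$ and any finite, nonzero temperature, the scale posteriors are weakly dense among all distributions of scales (\S\ref{sec:universal}).

\item We bound the error of the mean predictor from below, for a linear teacher with Gaussian noise and \emph{aligned} test data, meaning that the second moments of the training and test inputs commute (\S\ref{sec:lower}). No rule for choosing the mixture, even one that knows the teacher, beats the best fixed-scale GP by more than a factor $31m$. Up to an additive remainder, the factor is at most $m+1$. If the likelihood does not overestimate the noise, then up to the same remainder the $\ell$BNN does no better than the best single matrix scale, and gains at most a factor $m$.

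\item We construct problems on which $\ell$BNNs approach the factors $m+1$ and $m$ (\S\ref{sec:examples}). When the likelihood overestimates the noise, an $\ell$BNN can also beat \emph{every} single matrix scale by a factor approaching $m$. Without alignment, its gain over fixed-scale GPs can be arbitrarily large.
\end{enumerate}

\section{Setup}\label{sec:setup}

We write $\Vert\cdot\Vert$ for the Euclidean or Frobenius norm, $\Vert\cdot\Vert_{\op}$ for the operator norm, and $\preceq$ for the Loewner order. The cone of positive semidefinite $m\times m$ matrices is $\mathcal{S}$. Scalar functions act on symmetric matrices through their eigenvalues. The letter $C$ denotes absolute constants.

The network is $f(x)=W_d\cdots W_1x$, where $d\ge2$ and $W_\ell\in\mathbb{R}^{n_\ell\times n_{\ell-1}}$ has independent $\mathcal{N}(0,1/n_{\ell-1})$ entries under the prior. As in \cite{zvp}, the hidden widths are at least $m\equiv n_d$. By the \emph{architecture} we mean $d$ and $n_1,\ldots,n_d$; the input dimension $n_0$ is part of the data. The likelihood of a dataset $X\in\mathbb{R}^{p\times n_0}$, $Y\in\mathbb{R}^{p\times m}$ is isotropic Gaussian with inverse variance $\beta\in(0,\infty)$. Let $\varpi$ be the prior law of the scale matrix
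\begin{equation}
L\equiv W_d\cdots W_2W_2^\top\cdots W_d^\top .
\end{equation}
This is a polynomial map of Gaussian variables onto $\mathcal{S}$. Hence $\varpi$ has full support in $\mathcal{S}$ and finite moments of all orders. We need no other property of the architecture.

Let $g_i$ be the nonzero eigenvalues of $G_{xx}\equiv XX^\top/n_0$, and take a singular value decomposition $X=\sum_i\sqrt{n_0g_i}\,u_iv_i^\top$. We call each index $i$ a \emph{mode}, and set $\sigma_i\equiv\beta g_i$ and $y_i\equiv Y^\top u_i$. With $h(x)\equiv x/(1+x)$, a probability measure $\nu$ on $\mathcal{S}$ defines a filter and a predictor,
\begin{align}
H_\nu(\sigma)&\equiv\E_{L\sim\nu}\,h(\sigma L),\\
f_\nu(x)&\equiv\sum_i\frac{v_i^\top x}{\sqrt{n_0g_i}}\,H_\nu(\sigma_i)\,y_i .
\end{align}
Note that $0\preceq H_\nu\preceq I$. We identify a matrix $L$ with the point mass $\delta_L$, and write $H_i$ for $H_\nu(\sigma_i)$ when $\nu$ is clear.

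In these coordinates, the result of \cite{zvp} is that the posterior mean predictor is $f_\rho$, where
\begin{equation}\label{eqn:rho}
\frac{d\rho}{d\varpi}\propto\prod_i\frac{\exp\big(\tfrac{\beta}{2}\,y_i^\top h(\sigma_iL)\,y_i\big)}{\det(I+\sigma_iL)^{1/2}} .
\end{equation}
Indeed, given $L$ the network is a GP with covariance $(x^\top x'/n_0)L$. Its posterior mean is $f_L$, and its marginal likelihood is proportional to the right side of \eqref{eqn:rho}. Null directions of $G_{xx}$ drop out of both, so $G_{xx}$ need not be invertible.

To study generalization, we fix $X$ and let $Y=XW_*^\top+s\,\Xi$. The teacher $W_*$ is arbitrary, $s>0$, and $\Xi$ has independent standard normal entries. Then $y_i=s(\theta_i+\xi_i)$, where $\theta_i\equiv\sqrt{n_0g_i}\,W_*v_i/s$ and the $\xi_i\sim\mathcal{N}(0,I_m)$ are independent. The ratio of the assumed noise variance to the true one is
\begin{equation}
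\tau\equiv 1/(\beta s^2).
\end{equation}

Test inputs have second moment $S=\E_x xx^\top$. Except where stated, we assume that they are \emph{aligned}: $S$ commutes with $X^\top X$. This holds for every $X$ if the test inputs are isotropic, or if they are drawn uniformly from the training inputs. Choosing the $v_i$ to be eigenvectors of $S$, we find
\begin{gather}
\E_x\Vert f_\nu(x)-W_*x\Vert^2=\loss_\perp+s^2\loss(\nu),\label{eqn:error}\\
\loss(\nu)\equiv\sum_iw_i\Vert e_i\Vert^2,\qquad e_i\equiv H_i\xi_i-(I-H_i)\theta_i ,
\end{gather}
with weights $w_i\equiv v_i^\top Sv_i/(n_0g_i)$, which we assume are not all zero. The constant $\loss_\perp\ge0$ comes from the part of the teacher outside the span of the training inputs. It is the same for every $\nu$, and our lower bounds remain true when it is restored. Conversely, every finite list of triples $(\sigma_i,\theta_i,w_i)$ with $\sigma_i>0$ and $w_i\ge0$ occurs, for any $\beta$ and $s$: take $n_0=p$ and diagonal $X$ and $S$. In that case $\loss_\perp=0$.

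If $\nu$ does not depend on the noise, its risk is
\begin{equation}\label{eqn:risk}
R(\nu)\equiv\E\,\loss(\nu)=\sum_iw_i\big[\Vert(I-H_i)\theta_i\Vert^2+\tr H_i^2\big].
\end{equation}
We compare the network's risk $\Rbnn\equiv\E\,\loss(\rho)$ with
\begin{equation}
\Rgp\equiv\inf_{\lambda\ge0}R(\lambda I),\qquad \Rmat\equiv\inf_{L\in\mathcal{S}}R(L).
\end{equation}
The first is the risk of the best fixed-scale GP, that is, of optimally tuned ridge regression. The second also allows the best fixed coupling between outputs.

Finally, we record an expansion that we use twice. For $a>0$, $0<r\le1$, and $U=h(aL)$,
\begin{equation}\label{eqn:series}
h(raL)=rU[I-(1-r)U]^{-1}=\sum_{k\ge1}r(1-r)^{k-1}U^k .
\end{equation}

\section{Attainable scale distributions}\label{sec:universal}

We first ask which measures can arise from \eqref{eqn:rho}.

\begin{theorem}\label{thm:universal}
Fix an architecture, $\beta\in(0,\infty)$, and a probability measure $\nu$ on $\mathcal{S}$. There is a sequence of datasets along which $\rho\to\nu$ weakly. Along it, $\beta G_{xx}$ has eigenvalues $(N/k)^2$, $k=1,\ldots,N^2$, each of multiplicity $m$, for integers $N\to\infty$, and $\max_i|\beta\Vert y_i\Vert^2-2m|\to0$. The same holds if $\varpi$ is replaced by any probability measure with full support and finite moments of all orders.
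\end{theorem}

Thus a power-law spectrum suffices, and both $\tr G_{xx}/p$ and $\Vert Y\Vert^2/p$ stay bounded. The proof has two steps. We first make the two factors in \eqref{eqn:rho} nearly cancel, and then shape the posterior with a small change of the targets.

\subsection{Flattening the marginal likelihood}

Let $B$ be a continuous, compactly supported function from $(0,\infty)$ to symmetric matrices. As the $m$ vectors $y_i$ belonging to the eigenvalue $(N/k)^2$, take the columns of
\begin{equation}
\beta^{-1/2}\big[2mI+2N^{-1}B(k/N)\big]^{1/2},
\end{equation}
which is well defined for large $N$. Up to a constant, $\log(d\rho/d\varpi)$ is then
\begin{equation}\label{eqn:loglik}
m\tr F_N(L)+\frac1N\sum_{k\le N^2}\tr\big[B(k/N)\,h(N^2L/k^2)\big],
\end{equation}
where $F_N(\lambda)\equiv\sum_{k\le N^2}\phi(N^2\lambda/k^2)$ and
\begin{equation}
\phi(x)\equiv h(x)-\tfrac12\log(1+x).
\end{equation}

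Put $z=\pi N\sqrt\lambda$. The partial fraction expansion of $\coth$ and the product formula for $\sinh$ give
\begin{equation}\label{eqn:fullsum}
\sum_{k\ge1}\phi\Big(\frac{N^2\lambda}{k^2}\Big)=\frac12\Big[z\coth z-1-\log\frac{\sinh z}{z}\Big],
\end{equation}
which equals $\frac12\log(2z/e)+o(1)$ as $z\to\infty$. Since $\phi(x)=x/2+O(x^2)$, the sum of the terms with $k>N^2$ tends to $\lambda/2$. Hence, for each $\lambda\ge0$,
\begin{equation}
N^{-1/2}e^{F_N(\lambda)}\to(2\pi/e)^{1/2}\lambda^{1/4}e^{-\lambda/2}.
\end{equation}

We also need a dominating function. We have $\phi(0)=0$ and $\phi'(x)=(1-x)/[2(1+x)^2]$, so $\phi$ changes sign once on $(0,\infty)$, from positive to negative. All negative terms in \eqref{eqn:fullsum} therefore precede all positive ones, and each partial sum is at most the larger of zero and the full sum. It follows that $N^{-1/2}e^{F_N(\lambda)}\le C(1+\lambda)^{1/4}$.

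The second term of \eqref{eqn:loglik} is a Riemann sum, bounded uniformly in $N$ and $L$, with limit
\begin{equation}\label{eqn:Phi}
\Phi(L)=\int_0^\infty\tr\big[B(x)\,h(L/x^2)\big]\,dx .
\end{equation}
By dominated convergence, $\rho$ converges in total variation to the probability measure $\nu_\Phi\propto e^\Phi\nu_0$, where
\begin{equation}
d\nu_0\propto\det(L)^{m/4}e^{-m\tr L/2}\,d\varpi .
\end{equation}

\subsection{Shaping the posterior}

Let $\mathcal{F}$ be the closure, under uniform convergence on $\mathcal{S}$, of the linear space spanned by constants and the functions \eqref{eqn:Phi}. Uniform convergence of $\Phi$ implies convergence of $\nu_\Phi$ in total variation. By a diagonal argument, choosing $N$ after $B$, it remains to show that $\{\nu_\Phi:\Phi\in\mathcal{F}\}$ is weakly dense.

Let $A$ be symmetric. The matrix $h(\sigma L)$ is Lipschitz in $\log\sigma$ uniformly in $L$, so concentrating $B$ near one point shows that $\tr[Ah(\sigma L)]\in\mathcal{F}$ for all $\sigma>0$. Write $U=h(L)$ and use \eqref{eqn:series} with $a=1$. Subtracting the first $k-1$ terms, dividing by $(1-r)^{k-1}$, and letting $r\uparrow1$ shows inductively that $\tr(AU^k)\in\mathcal{F}$ for all $k$.

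Now let $(t_j,q_j)_{j=1}^m$ be the eigenvalues and orthonormal eigenvectors of $U$. For a continuous function $A$ from $[0,1]$ to symmetric matrices, define
\begin{equation}
\Psi_A(L)\equiv\sum_{j=1}^m q_j^\top A(t_j)\,q_j .
\end{equation}
If $A(t)=\sum_kA_kt^k$ is a polynomial, this is $\sum_k\tr(A_kU^k)$. By the Weierstrass theorem, every $\Psi_A$ lies in $\mathcal{F}$, and is a continuous function of $U$ on the compact set $0\preceq U\preceq I$.

It suffices to approximate a finite mixture $\nu=\sum_r\pi_r\delta_{L_r}$ with $\pi_r>0$. After a small perturbation, we may assume that the atoms are positive definite, that all their eigenvalues are distinct, and that no eigenvector of one atom is orthogonal to an eigenvector of another. Let $(t_{rj},q_{rj})$ be the eigenpairs of $h(L_r)$. Choose continuous $\chi_{rj}:[0,1]\to[0,1]$ with disjoint supports, such that $\chi_{rj}(t)=1$ exactly when $t=t_{rj}$. Set
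\begin{equation}
A(t)=I-\sum_{r,j}\chi_{rj}(t)\,q_{rj}q_{rj}^\top .
\end{equation}
Then $\Psi_A\ge0$, with equality exactly when each eigenpair of $U$ is one of the $(t_{rj},\pm q_{rj})$. Orthogonality forces these $m$ pairs to come from a single atom. So on $0\preceq U\preceq I$ the function $\Psi_A$ vanishes only at the atoms. By compactness, it is bounded away from zero outside any neighborhood of them.

To fix the weights, let $\Psi_r(L)=\sum_j\min\{1,2\chi_{r1}(t_j)\}$, which is in $\mathcal{F}$. There are disjoint neighborhoods $O_r$ of the atoms such that $\Psi_r=1$ on $O_r$ and $\Psi_r=0$ on the others. Put $Z_{r,n}=\int_{O_r}e^{-n\Psi_A}d\nu_0$. As $\nu_0$ charges every neighborhood of $L_r$, we have $\log Z_{r,n}=o(n)$. Define
\begin{equation}
\Phi_n=-n\Psi_A+\sum_r\Psi_r\log(\pi_r/Z_{r,n})\in\mathcal{F}.
\end{equation}
The measure $e^{\Phi_n}\nu_0$ gives mass exactly $\pi_r$ to $O_r$. It gives the complement of any neighborhood of the atoms mass at most $e^{-cn+o(n)}$, for some $c>0$. Hence $\nu_{\Phi_n}\to\nu$ weakly, which proves Theorem~\ref{thm:universal}.

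\section{Lower bounds on the generalization error}\label{sec:lower}

In view of Theorem~\ref{thm:universal}, a bound valid for all datasets must cope with arbitrary mixtures. Let $\bar w\equiv\max_iw_i$ and $\Theta\equiv\sum_iw_i(\Vert\theta_i\Vert^2+m)$. Let $\kappa$ be the ratio of the largest to the smallest $\sigma_i$ among modes with $w_i>0$. Our remainder term is
\begin{equation}
\Delta\equiv m^2\,\bar w\,\log(2\kappa)\,\log^2(2\Theta/\bar w).
\end{equation}
For test inputs drawn from the training inputs, $w_i=1/p$, so $\Delta$ is $m^2/p$ up to logarithms.

\begin{theorem}\label{thm:lower}
For every architecture, every $\beta\in(0,\infty)$, every problem of \S\ref{sec:setup} with aligned test inputs, and every $\varepsilon\in(0,1)$,
\begin{align}
\Rbnn&\ge\E\inf_\nu\loss(\nu)\ge\frac{\Rgp}{31m},\label{eqn:lowerA}\\
\Rbnn&\ge\E\inf_\nu\loss(\nu)\ge\frac{1-\varepsilon}{m+1}\Rgp-\frac{C\Delta}{\varepsilon},\label{eqn:lowerB}\\
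\Rbnn&\ge(1-\varepsilon)\Rmat-\frac{C(1+\tau)^2\Delta}{\varepsilon}.\label{eqn:lowerC}
\end{align}
Moreover, $\Rmat\ge\Rgp/m$.
\end{theorem}

The infimum is inside the expectation, so \eqref{eqn:lowerA} and \eqref{eqn:lowerB} allow $\nu$ to depend on both the teacher and the noise. Since $\loss(\nu)$ is a continuous function of finitely many matrices $H_i$, the infimum may be restricted to a fixed countable set, and is measurable. We prove \eqref{eqn:lowerB} first, then \eqref{eqn:lowerC}, and then \eqref{eqn:lowerA}.

\subsection{Fixed scale distributions}

The constant $m+1$ comes from replacing a mixture of matrices by one randomly chosen scalar.

\begin{lemma}\label{lem:round}
For every fixed $\nu$, $\Rgp\le(m+1)R(\nu)$. For every $L\in\mathcal{S}$, $\Rgp\le mR(L)$.
\end{lemma}

\begin{IEEEproof}
For the second claim take $\lambda=\Vert L\Vert_\op$, so that $\Vert H_i\Vert_\op=h(\sigma_i\lambda)$. Replacing $L$ by $\lambda I$ does not increase the first term in \eqref{eqn:risk}, and multiplies the second by at most $m$.

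For the first claim, let $M(t)$ be the $\nu$-average of the projection onto the eigenspaces of $L$ with eigenvalue greater than $t\ge0$. It is right-continuous, non-increasing in the Loewner order, and tends to zero. Set
\begin{equation}
a(t)=\Vert M(t)\Vert_\op,\qquad\psi(t)=\min\Big\{1,\frac{m+1}{m}a(t)^2\Big\}.
\end{equation}
Then $\psi(t)=\Prob(\Lambda>t)$ for a random variable $\Lambda\in[0,\infty)$. Since $a^2/m+(1-a)^2\ge1/(m+1)$,
\begin{equation}\label{eqn:psi}
m\psi\le(m+1)a^2,\qquad1-\psi\le(m+1)(1-a)^2 .
\end{equation}

Fix $\sigma>0$. Let $T$ and $T'$ be independent of each other and of $\Lambda$, each with $\Prob(T<t)=h(\sigma t)$. Denote their maximum and minimum by $T_+$ and $T_-$. Then $H\equiv H_\nu(\sigma)=\E M(T)$. Both $M(T)$ and $M(T')$ dominate $M(T_+)\succeq0$, so
\begin{equation}
\tr H^2=\E\tr[M(T)M(T')]\ge\E\,a(T_+)^2 .
\end{equation}
With \eqref{eqn:psi}, this gives
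\begin{equation}
m\,\E\,h(\sigma\Lambda)^2=m\,\E\,\psi(T_+)\le(m+1)\tr H^2 .
\end{equation}
Next, $1-a(T_-)$ is the smaller of $1-a(T)$ and $1-a(T')$, and $\Vert H\Vert_\op\le\E\,a(T)\le1$. Therefore
\begin{equation}
\begin{split}
\E[1-h(\sigma\Lambda)]^2&=\E[1-\psi(T_-)]\\
&\le(m+1)[1-\E\,a(T)]^2\\
&\le(m+1)(1-\Vert H\Vert_\op)^2 .
\end{split}
\end{equation}
Finally, $\Vert(I-H)\theta\Vert\ge(1-\Vert H\Vert_\op)\Vert\theta\Vert$, and the law of $\Lambda$ does not depend on $\sigma$. Summing over modes gives $\E R(\Lambda I)\le(m+1)R(\nu)$.
\end{IEEEproof}

\subsection{Data-dependent scale distributions}

Although the mixtures form an infinite-dimensional family, their filters have small metric entropy. Define
\begin{equation}
Z(\nu)\equiv\sum_iw_i\,(\xi_i^\top e_i-\tr H_i).
\end{equation}
The following estimate is proved in the Appendix.

\begin{lemma}\label{lem:uniform}
For all $\gamma\ge0$ and $\varepsilon\in(0,1)$,
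\begin{equation*}
\E\sup_\nu\big[(1-\varepsilon)R(\nu)-\loss(\nu)+\gamma Z(\nu)\big]\le\frac{C(1+\gamma)^2\Delta}{\varepsilon}.
\end{equation*}
\end{lemma}

Taking $\gamma=0$ and applying Lemma~\ref{lem:round} proves \eqref{eqn:lowerB}.

For \eqref{eqn:lowerC} we use the form of the posterior, through Stein's identity \cite{stein}, as is done for exponentially weighted mixtures in \cite{leung}. Put $z_i=\theta_i+\xi_i$ and $V_i=\cov_{L\sim\rho}(h(\sigma_iL)z_i)$. Averaging lowers the error by exactly the posterior variance:
\begin{equation}
\loss(\rho)=\E_{L\sim\rho}\,\loss(L)-\sum_iw_i\tr V_i .
\end{equation}
By \eqref{eqn:rho}, the Jacobian of $H_\rho(\sigma_i)z_i$ with respect to $\xi_i$ is $H_\rho(\sigma_i)+V_i/\tau$. Its operator norm is at most $1+\Vert z_i\Vert^2/\tau$, so we may integrate by parts. This gives $\sum_iw_i\,\E\tr V_i=\tau\,\E Z(\rho)$. Since $Z$ is affine in $\nu$,
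\begin{equation}
\Rbnn=\E\,\E_{L\sim\rho}\big[\loss(L)-\tau Z(L)\big].
\end{equation}
Lemma~\ref{lem:uniform} with $\gamma=\tau$, together with $R(L)\ge\Rmat$, proves \eqref{eqn:lowerC}.

\subsection{A bound with no remainder}

When a few modes dominate the error, $\Delta$ is large and concentration is of no use. To prove \eqref{eqn:lowerA}, we instead use a constraint that every mixture obeys for every value of the noise.

\begin{lemma}\label{lem:pair}
Let $Q_{ij}\equiv\theta_i^\top\xi_j+e_i^\top\xi_j-\theta_i^\top e_j$. For every $\nu$, we have $Q_{ii}\ge0$ and
\begin{equation}
Q_{ij}^2\le\max\{1,\sigma_i/\sigma_j\}\,Q_{ii}Q_{jj}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
For a point mass $L$, let $r_i=(I+\sigma_iL)^{-1}z_i$. Then $\xi_i=r_i+e_i$ and $\theta_i=\sigma_iLr_i-e_i$, so
\begin{equation}
Q_{ij}=e_i^\top e_j+\sigma_i\,r_i^\top Lr_j .
\end{equation}
Both claims follow, the second by Cauchy--Schwarz. Since $Q_{ij}$ is affine in $\nu$, a second use of Cauchy--Schwarz extends them to mixtures.
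\end{IEEEproof}

Let $\nu$ depend measurably on the noise, and set $\eta_i=\E\Vert e_i\Vert^2$ and $\mathcal{R}=\sum_iw_i\eta_i$. It suffices to show $\Rgp\le31m\mathcal{R}$. Split the modes of positive weight into the set $\mathcal{I}$ where $\Vert\theta_i\Vert^2\ge m$ and its complement $\mathcal{J}$. Write $\mathcal{R}=\mathcal{R}_{\mathcal I}+\mathcal{R}_{\mathcal J}$ accordingly.

\emph{Single modes.} We have $Q_{ii}=\theta_i^\top\xi_i-(\theta_i-\xi_i)^\top e_i\ge0$. So the negative part of $\theta_i^\top\xi_i$, whose mean is $\Vert\theta_i\Vert/\sqrt{2\pi}$, is at most $\Vert\theta_i-\xi_i\Vert\Vert e_i\Vert$. By Cauchy--Schwarz and $\E\,\theta_i^\top\xi_i=0$,
\begin{equation}\label{eqn:single}
\max\Big\{\frac{\Vert\theta_i\Vert}{\sqrt{2\pi}},\ \E Q_{ii}\Big\}\le\sqrt{(\Vert\theta_i\Vert^2+m)\,\eta_i}.
\end{equation}
In particular,
\begin{equation}\label{eqn:R0}
R_0\equiv\sum_iw_i\min\{\Vert\theta_i\Vert^2,m\}\le4\pi m\mathcal{R}.
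\end{equation}

\emph{Choice of scale.} With $h_i=h(\sigma_i\lambda)$,
\begin{equation*}
R(\lambda I)\le R_0+\sum_{i\in\mathcal I}w_i(1-h_i)^2\Vert\theta_i\Vert^2+m\sum_{j\in\mathcal J}w_jh_j^2 .
\end{equation*}
If $\mathcal I$ or $\mathcal J$ is empty, taking $\lambda=0$ or $\lambda\to\infty$ gives $\Rgp\le R_0$, and we are done. Otherwise, by continuity, some $\lambda>0$ gives the two sums a common value $D>0$. Fix this $\lambda$, so that $\Rgp\le R_0+2D$.

\emph{Pairs of modes.} Let $c_{ij}=(1-h_i)h_j$, and define a norm on arrays indexed by $\mathcal I\times\mathcal J$ by
\begin{equation}
\Vert a_{ij}\Vert_*^2\equiv\sum_{i\in\mathcal I,\,j\in\mathcal J}w_iw_jc_{ij}^2a_{ij}^2 .
\end{equation}
The array $\theta_i^\top\xi_j$ is centered Gaussian, with mean squared norm $D^2/m$. Any centered Gaussian vector $g$ satisfies $\E\Vert g\Vert\ge(2\E\Vert g\Vert^2/\pi)^{1/2}$, by Jensen's inequality applied to the absolute values of its coordinates. Thus
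\begin{equation}\label{eqn:pair1}
\E\Vert\theta_i^\top\xi_j\Vert_*\ge D\sqrt{2/(\pi m)} .
\end{equation}
By Cauchy--Schwarz and $0\le h_i\le1$,
\begin{equation}\label{eqn:pair2}
\begin{split}
\E\Vert e_i^\top\xi_j\Vert_*+\E\Vert\theta_i^\top e_j\Vert_*&\le\sqrt{D\mathcal{R}_{\mathcal I}}+\sqrt{D\mathcal{R}_{\mathcal J}}\\
&\le\sqrt{2D\mathcal{R}} .
\end{split}
\end{equation}
Because $c_{ij}\le\min\{1,\sigma_j/\sigma_i\}$, Lemma~\ref{lem:pair} gives $c_{ij}^2Q_{ij}^2\le c_{ij}Q_{ii}Q_{jj}$. Hence
\begin{equation*}
\Vert Q_{ij}\Vert_*^2\le\Big(\sum_{i\in\mathcal I}w_i(1-h_i)Q_{ii}\Big)\Big(\sum_{j\in\mathcal J}w_jh_jQ_{jj}\Big).
\end{equation*}
The quantity $\Vert\theta_i\Vert^2+m$ is at most $2\Vert\theta_i\Vert^2$ on $\mathcal I$ and at most $2m$ on $\mathcal J$. By \eqref{eqn:single}, the two factors therefore have means at most $\sqrt{2D\mathcal{R}_{\mathcal I}}$ and $\sqrt{2D\mathcal{R}_{\mathcal J}}$. So
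\begin{equation}\label{eqn:pair3}
\E\Vert Q_{ij}\Vert_*\le(4D^2\mathcal{R}_{\mathcal I}\mathcal{R}_{\mathcal J})^{1/4}\le\sqrt{D\mathcal{R}} .
\end{equation}

Now apply the triangle inequality to $\theta_i^\top\xi_j=Q_{ij}-e_i^\top\xi_j+\theta_i^\top e_j$. From \eqref{eqn:pair1}--\eqref{eqn:pair3} we obtain $2D\le\pi(1+\sqrt2)^2m\mathcal{R}$. With \eqref{eqn:R0},
\begin{equation}
\Rgp\le\pi(7+2\sqrt2)\,m\mathcal{R}\le31m\mathcal{R}.
\end{equation}
This completes the proof of Theorem~\ref{thm:lower}.

\section{Networks that attain the bounds}\label{sec:examples}

We now show that the leading constants in \eqref{eqn:lowerB} and \eqref{eqn:lowerC} are approached by the Bayes posterior itself, on problems where $\Delta$ is negligible.

\begin{theorem}\label{thm:examples}
Fix an architecture, $\beta\in(0,\infty)$, and $\eta>0$. For each of the following, there is a problem with aligned test inputs, $\loss_\perp=0$, and $\Delta\le\eta\Rbnn$ on which it holds:
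\begin{enumerate}
\item[(a)] $\Rgp\ge(m+1-\eta)\Rbnn$;
\item[(b)] $\Rmat\ge(m-\eta)\Rbnn$;
\item[(c)] $\Rgp\ge(m-\eta)\Rbnn$, with $\tau=1$ and $S\propto I$.
\end{enumerate}
There is also a problem with non-aligned test inputs on which the expected test error of the $\ell$BNN is at most $\eta$ times that of every fixed-scale GP.
\end{theorem}

The examples for (a) and (b) use large $\tau$, and test inputs confined to a subspace. By \eqref{eqn:lowerC}, large $\tau$ is necessary as $\eta\to0$ in (a), and in (b) when $m\ge2$.

\subsection{From mixtures to networks}

\begin{lemma}\label{lem:transfer}
Fix a finite list of modes $(\sigma_i,\theta_i,w_i)$ and a measure $\nu$. By appending modes of weight zero and choosing $s$ small, one can make $\Rbnn$ arbitrarily close to $R(\nu)$.
\end{lemma}

\begin{IEEEproof}
The measure $d\varpi'\propto\prod_i\det(I+\sigma_iL)^{-1/2}d\varpi$ has full support and finite moments, and $R$ is weakly continuous. So Theorem~\ref{thm:universal}, applied to $\varpi'$, supplies modes $(\sigma_k,y_k^\circ)$ whose posterior $\rho^\circ$ has $R(\rho^\circ)$ as close to $R(\nu)$ as we wish. Append them with $w_k=0$ and $\theta_k=y_k^\circ/s$. As $s\to0$ with the $\xi$'s fixed, the new targets tend to $y_k^\circ$ and the original ones tend to zero. By \eqref{eqn:rho}, $\rho\to\rho^\circ$ in total variation. Since $\loss(\rho)\le\sum_iw_i(\Vert\theta_i\Vert+\Vert\xi_i\Vert)^2$, dominated convergence gives $\Rbnn\to R(\rho^\circ)$.
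\end{IEEEproof}

The appended modes do not change $\Rgp$, $\Rmat$, or $\Delta$. Before appending them, we may replace each mode by $n$ copies of weight $w_i/n$. This preserves $R$ and makes $\Delta=O(n^{-1}\log^2n)$. For (a) and (b), it is therefore enough to exhibit a fixed mixture with the stated advantage.

\subsection{A gain of $m+1$ over fixed scales}

Let $b_1,\ldots,b_m$ be the standard basis of $\mathbb{R}^m$. Take $n$ modes with $\sigma_i=2^i$, $\theta_i=\sqrt m\,b_1$, and $w_i=1/n$. For any $\lambda$, the numbers $h_i=h(2^i\lambda)$ satisfy $\sum_ih_i(1-h_i)\le4$, because $h(x)[1-h(x)]\le\min\{x,1/x\}$. Hence
\begin{equation}
R(\lambda I)=\frac mn\sum_i\big[1-2h_i(1-h_i)\big]\ge m\Big(1-\frac8n\Big).
\end{equation}
Let $\nu$ put mass $1/(m+1)$ at $0$ and the rest at $\omega b_1b_1^\top$. As $\omega\to\infty$, every $H_i$ tends to $\frac{m}{m+1}b_1b_1^\top$, so
\begin{equation}
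R(\nu)\to\frac{m}{(m+1)^2}+\frac{m^2}{(m+1)^2}=\frac{m}{m+1}.
\end{equation}
Taking $n$ and then $\omega$ large proves (a).

\subsection{A gain of $m$ over all matrix scales}\label{sec:flags}

For $m=1$, (b) follows from (a), so let $m\ge2$. The filters of a single matrix $L$ share their eigenvectors, whereas those of a mixture can rotate from mode to mode. We use this freedom to fit a teacher of full rank with filters of nearly rank one.

Take $\sigma_i=\omega^{2i}$ with $\omega>1$. Let $0=P_0\preceq P_1\preceq P_2\preceq\cdots$ be a finite chain of orthogonal projections. The matrix $L=\sum_i\omega^{1-2i}(P_i-P_{i-1})$ satisfies $h(\sigma_iL)\to P_i$ as $\omega\to\infty$. Thus any average of finitely many chains is a limit of filters of mixtures.

Fix small $\delta,\alpha>0$, and draw a chain $P_1,\ldots,P_m$ as follows. With probability $1-(m-1)\delta$, every $P_i$ is $b_1b_1^\top$. For each $r=2,\ldots,m$, with probability $\delta$, $P_i$ projects onto $b_1+\alpha b_r$ for $i<r$ and equals $I$ for $i\ge r$. Put $P_\perp=I-b_1b_1^\top$, $\pi_i=1-(i-1)\delta$, and $\zeta_i=\sum_{r>i}b_r$. The limiting filters $H_i=\E P_i$ satisfy
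\begin{equation}
I-H_i=\pi_iP_\perp-\alpha\delta\,(b_1\zeta_i^\top+\zeta_ib_1^\top)+O(\alpha^2),
\end{equation}
where implied constants may depend on $m$ and $\delta$.

The vectors $a_i=b_1+\alpha\delta\zeta_i/\pi_i$ therefore obey $(I-H_i)a_i=O(\alpha^2)$. They are the images under $\operatorname{diag}(1,\alpha,\ldots,\alpha)$ of the linearly independent vectors $b_1+\delta\zeta_i/\pi_i$. So $\sum_ia_ia_i^\top\succeq c\alpha^2I$ for some $c=c(m,\delta)>0$.

Set $\theta_i=a_i/\alpha^2$ and $w_i=\alpha$ for $i\le m$. Add a last mode with $\sigma=\sigma_m$, $\theta=0$, and $w=1$. The first $m$ modes contribute $O(\alpha)$ to the risk of the mixture, and $H_m=b_1b_1^\top+(m-1)\delta P_\perp$. Hence
\begin{equation}
\lim_{\omega\to\infty}R(\nu)=1+(m-1)^3\delta^2+O(\alpha).
\end{equation}

Now take any $L$, with smallest eigenvalue $\lambda$ and corresponding unit eigenvector $q$. Let $g=1/(1+\sigma_m\lambda)$. The first $m$ modes contribute at least $g^2\sum_iw_i(q^\top\theta_i)^2\ge cg^2/\alpha$ to $R(L)$. The last contributes at least $m(1-g)^2$. Minimizing over $g$ gives, for every $\omega>1$,
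\begin{equation}
\Rmat\ge\frac{m}{1+m\alpha/c}.
\end{equation}
Choosing $\delta$ small, then $\alpha$ small, and then $\omega$ large proves (b).

\subsection{A gain of $m$ with a calibrated likelihood}

Take $\tau=1$ and $n_0=p$ identical modes with $\sigma_i=1$, $\theta_i=ab_1$, and $w_i=1/p$, so that $S\propto I$. Then $\Rgp=ma^2/(m+a^2)$, and $\Delta\to0$ as $p\to\infty$. In terms of $U=h(L)$,
\begin{equation}
\frac{d\rho}{d\varpi}\propto\exp\Big(\frac p2\big[\log\det(I-U)+\tr(\hat\Sigma U)\big]\Big),
\end{equation}
where $\hat\Sigma=p^{-1}\sum_iz_iz_i^\top\to I+a^2b_1b_1^\top$ almost surely.

Replacing $\hat\Sigma$ by its limit changes the bracket by $o(1)$, uniformly in $U$. The limiting bracket is upper semicontinuous on $0\preceq U\preceq I$. By strict concavity, its only maximizer is $h(L_*)$ with $L_*=a^2b_1b_1^\top$, and it is continuous there. As $\varpi$ charges every neighborhood of $L_*$, the posterior mass outside any such neighborhood tends to zero. So $H_\rho(1)\to h(L_*)$ almost surely. The Lipschitz bound \eqref{eqn:lip} of the Appendix and Cauchy--Schwarz then give $\Rbnn\to R(L_*)=a^2/(1+a^2)$. Thus
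\begin{equation}
\frac{\Rgp}{\Rbnn}\to\frac{m(1+a^2)}{m+a^2},
\end{equation}
and taking $a$ large proves (c).

\subsection{Test inputs that are not aligned}

Take three modes with $\sigma_i=\omega^{2i}$, $\omega\ge2$, $\theta_1=b_1$, and $\theta_2=\theta_3=ab_1$. Let the test input be uniform on two points, whose coordinates $v_i^\top x/\sqrt{n_0g_i}$ are $(1,-2/a,0)$ and $(1,0,-2/a)$. For fixed filters $H_i=h_iI$, the expected test error divided by $s^2$ is
\begin{equation}
mh_1^2+\frac12\sum_{j=2,3}\Big[(1+h_1-2h_j)^2+\frac{4mh_j^2}{a^2}\Big].
\end{equation}
This can be small only if $(h_1,h_2,h_3)$ is near $(0,\frac12,\frac12)$. A single scale has $h_3(1-h_2)\ge4h_2(1-h_3)$, so its error is at least a positive absolute constant.

By \S\ref{sec:flags}, an equal mixture of the chains $(0,0,0)$ and $(0,I,I)$ has error tending to $m/a^2$ as $\omega\to\infty$. The proof of Lemma~\ref{lem:transfer} applies unchanged, since it uses only that the error is a continuous function of the filters on the original modes, with an integrable bound. Taking $a$ large completes the proof of Theorem~\ref{thm:examples}.

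This example relies on cancellation between modes. Flipping the signs of both $\theta_i$ and $\xi_i$ leaves $\rho$ unchanged and flips only $e_i$. So if we average over independent uniform signs of the $\theta_i$, all cross terms vanish, and \eqref{eqn:error} holds in expectation for $\rho$ and for every fixed scale. The bounds on $\Rbnn$ in Theorem~\ref{thm:lower} then apply to any $S$.

\section{Discussion and conclusions}

For aligned test inputs, we have found the largest factor by which depth can improve the mean predictor of an $\ell$BNN over a tuned GP, up to the remainder $\Delta$. The results distinguish two effects of depth. The network can learn a coupling between its outputs, which is worth up to a factor $m$. It can also average over several couplings. When $\Delta$ is negligible, this second effect gives no advantage over the best single coupling unless the likelihood greatly overestimates the noise.

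The representation \eqref{eqn:rho} is due to Zavatone-Veth and Pehlevan \cite{zvp}, and was developed further by Bassetti \emph{et al.} \cite{bassetti}. Li and Sompolinsky \cite{li} described the scale through a saddle point, and Hanin and Zlokapa \cite{hanin} solved the single-output model at zero temperature. Zavatone-Veth, Tong, and Pehlevan \cite{zvtp} computed learning curves for Gaussian inputs. It is well known that GP marginal likelihoods can have several local maxima \cite{gpml}. Theorem~\ref{thm:universal} shows that the scale alone can have an essentially arbitrary posterior, and Theorem~\ref{thm:examples}(b) shows that replacing it by any one fixed matrix can cost a factor approaching $m$. Descriptions by a single scale at nonzero temperature therefore need assumptions on the data or on the regime.

The closest predecessor of Lemma~\ref{lem:round} is the factor of two proved by Xu and Zhang \cite{xu} for nested least-squares models, following Peng and Yang \cite{peng}. Their bound is the analogue of our case $m=1$ with fixed mixing weights. It assumes that the variables are ordered by importance and that the sample is large. Our bounds allow non-commuting matrix filters, arbitrary teachers, and mixtures chosen after seeing the noise. The uniform control in Lemma~\ref{lem:uniform} is in the spirit of Kneip's work on ordered smoothers \cite{kneip}.

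The predictors $f_L$ are multivariate ridge estimators \cite{brown}. Solnon \cite{solnon} compared their optimal risk with that of single-task ridge regression for particular penalties and configurations of tasks. The mechanism behind Theorem~\ref{thm:examples}(c) is the matrix shrinkage of Efron and Morris \cite{efron}. Coulson and Wells \cite{coulson} studied minimaxity and admissibility of Bayes rules under neural network scale mixtures, whereas we compare risks teacher by teacher.

Lee \emph{et al.} \cite{lee} proposed mixing wide networks over a scalar scale. In our setting, a mixture supported on multiples of $I$ has $m$ times the risk of a single-output problem with signals $\Vert\theta_i\Vert/\sqrt m$. Lemmas~\ref{lem:round} and~\ref{lem:uniform} then limit the gain of scalar mixing to a factor of two, up to the remainder, however many outputs there are.

Several questions remain. The best constant in the remainder-free bound \eqref{eqn:lowerA} lies between $m+1$ and $31m$, and we have not determined it. We do not know whether the factor $m+1$ can be approached with isotropic test inputs. Anisotropic random designs with a fixed teacher are generally not aligned, and need a separate analysis. Finally, our bounds concern the squared error of the mean predictor; they do not limit what scale-averaging can do for predictive uncertainty.

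\appendix

We prove Lemma~\ref{lem:uniform} by a covering argument. Modes of weight zero play no role and are discarded. Set $\delta=\bar w/\Theta\le1$, and write $\Omega(\nu)=R(\nu)-\loss(\nu)+\gamma Z(\nu)$. We must bound $\E\sup_\nu[\Omega(\nu)-\varepsilon R(\nu)]$.

\emph{A finite net.} Cover the $\sigma_i$ by at most $\log_2(2\kappa)$ intervals of the form $[a/2,a]$. On such an interval, \eqref{eqn:series} expresses $H_\nu(\sigma)$ as a convex combination of the moments $\E_{L\sim\nu}h(aL)^k$, each of which lies between $0$ and $I$. The moments with $k>K\equiv\lceil\log_2(2/\delta)\rceil$ have total weight at most $2^{-K}\le\delta/2$. So if the first $K$ moments of two measures agree to within $\delta/2$ in operator norm, their filters agree to within $\delta$ on the interval.

By the usual volume argument \cite{vershynin}, the operator-norm unit ball of symmetric matrices can be partitioned into at most $(9/\delta)^{m^2}$ cells of diameter at most $\delta/2$. Classify measures by the cells containing their first $K$ moments for each interval, and choose one from each nonempty class. This gives a deterministic set $\mathcal{N}$ with
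\begin{equation}\label{eqn:entropy}
\log|\mathcal{N}|\le Cm^2\log(2\kappa)\log^2(2/\delta)=C\Delta/\bar w .
\end{equation}
For every $\nu$ there is a $\nu'\in\mathcal{N}$ with $\Vert H_\nu(\sigma_i)-H_{\nu'}(\sigma_i)\Vert_\op\le\delta$ for all $i$.

\emph{Approximation error.} For any two measures whose filters agree to within $\delta$, we have $|R(\nu)-R(\nu')|\le2\delta\Theta$. Using $\Vert e_i\Vert\le\Vert\theta_i\Vert+\Vert\xi_i\Vert$, we also have
\begin{align}
|\loss(\nu)-\loss(\nu')|&\le4\delta\sum_iw_i(\Vert\theta_i\Vert^2+\Vert\xi_i\Vert^2),\label{eqn:lip}\\
|Z(\nu)-Z(\nu')|&\le\delta\sum_iw_i(\Vert\xi_i\Vert\Vert\theta_i+\xi_i\Vert+m).
\end{align}
The right sides have means at most $4\delta\Theta$ and $2\delta\Theta$. Restricting the supremum to $\mathcal{N}$ thus changes its mean by at most $(6+2\gamma)\bar w\le C(1+\gamma)\Delta$.

\emph{Deviations on the net.} For fixed $\nu$, expanding the squares gives
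\begin{equation}
\Omega(\nu)=\sum_iw_i\big(\xi_i^\top A_i\xi_i-\tr A_i+c_i^\top\xi_i\big),
\end{equation}
where $A_i=\gamma H_i-H_i^2$ and $c_i=(2H_i-\gamma I)(I-H_i)\theta_i$. These satisfy $\Vert A_i\Vert_\op\le1+\gamma$, as well as
\begin{equation}
\begin{split}
\Vert A_i\Vert^2&\le(1+\gamma)^2\tr H_i^2,\\
\Vert c_i\Vert^2&\le4(1+\gamma)^2\Vert(I-H_i)\theta_i\Vert^2 .
\end{split}
\end{equation}
For a standard normal $g$ and $|a|\le1/4$,
\begin{equation}
\begin{split}
\log\E e^{a(g^2-1)+cg}&=-a-\tfrac12\log(1-2a)+\frac{c^2}{2(1-2a)}\\
&\le2a^2+c^2 .
\end{split}
\end{equation}
Take $t=\varepsilon/[4(1+\gamma)^2\bar w]$, so that $tw_i\Vert A_i\Vert_\op\le1/4$. Diagonalizing each $A_i$, we obtain
\begin{equation}
\log\E e^{t\Omega(\nu)}\le4(1+\gamma)^2t^2\bar wR(\nu)=t\varepsilon R(\nu).
\end{equation}
Thus $\E e^{t[\Omega(\nu)-\varepsilon R(\nu)]}\le1$ for each $\nu\in\mathcal{N}$. Jensen's inequality and \eqref{eqn:entropy} give
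\begin{equation}
\E\max_{\nu\in\mathcal{N}}[\Omega(\nu)-\varepsilon R(\nu)]\le\frac{\log|\mathcal{N}|}{t}\le\frac{C(1+\gamma)^2\Delta}{\varepsilon}.
\end{equation}
Adding the approximation error proves the lemma.

\end{document}
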